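# Determinant Formulas for Lower-Level Degeneracy in Sampled Mathematical Programs with Strongly Monotone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for mathematical programs with complementarity constraints (MPCC) are analyzed under lower-level nondegeneracy. We study how often this condition holds for an MPCC built from $N$ independent scenarios. The lower level is strongly monotone, the random data are bounded, the right-hand side has a continuous density, and the number of upper-level variables is fixed. We work near an unconstrained minimizer of the expected objective with positive definite Hessian $H$. This Hessian splits as $A+B_+-B_-$, where $A$ comes from the smooth pieces and $B_\pm$ from the convex and concave kinks. If $A$ is positive definite and a small Gaussian linear cost is added, the expected numbers of nondegenerate stationary points, local minimizers and C-stationary points tend to $\det A$, $\det(A+B_+)$ and $\det(A+B_++B_-)$, each divided by $\det H$. The number of biactive pairs at the solution then asymptotically dominates an explicit sum of Bernoulli variables, with equality in law if $B_-=0$. Under an absolute continuity condition, this last result needs no added cost. For smoother data, aggregation smoothing with $\ln N/N\ll\mu\ll N^{-1/2}$ has, with probability tending to one, a single nearby stationary point, which lies within $o(N^{-1/2})$ of the solution.

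**AMS subject classifications:** 90C33, 90C15, 60G55

**Key words:** Mathematical programs with complementarity constraints, lower-level nondegeneracy, sample average approximation, Kac–Rice formula, aggregation technique.

## 1. Introduction

Large mathematical programs with complementarity constraints (MPCC) often arise when one decision must be evaluated in many equilibrium scenarios. In this paper, we consider the problem

$$
\begin{aligned}
\min\quad &\frac1N\sum_{j=1}^N f(x,y^j,\theta^j)+c^Tx\\
\text{s.t.}\quad &0\le F(x,y^j,\theta^j)+q^j\perp y^j\ge0,\qquad j=1,\dots,N,
\end{aligned}
\tag{1.1}
$$

where $x\in R^n$, $y^j\in R^m$, and the scenarios $\xi^j=(\theta^j,q^j)$ are independent copies of $\xi=(\theta,q)$. For $c=0$, this is the sample average approximation of a stochastic MPCC; see Shapiro and Xu [16].

A complementarity pair is biactive if both of its members vanish. A feasible point with no such pair is called lower-level nondegenerate. This condition enters the convergence theory of the smoothing SQP methods of Fukushima, Luo and Pang [7] and of Jiang and Ralph [8]. Duan and Fan [5] impose it at every limit point in their analysis of an SQP method based on the aggregation function. Other methods avoid it by treating the biactive pairs combinatorially; see, for example, [13]. It is therefore natural to ask how often the condition holds.

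The known answers are qualitative. Scholtes and Stöhr [15] proved that MPCC-LICQ is generic. Jongen, Rückmann and Shikhman [10] described the generic C-stationary points, which may have biactive pairs. Lower-level regularity assumptions in bilevel programs were recently examined in [9]. These results do not give the probability of degeneracy at a solution.

The closest quantitative work that we know concerns linear quantile regression. Its solutions interpolate as many observations as there are parameters [12], and Knight [11] found a determinant-weighted limit law for those observations. That problem is convex and piecewise linear. In (1.1), smooth curvature competes with kinks of both signs, so the number of biactive pairs and the number of local minimizers are both random.

We assume that $F$ is strongly monotone in $y$, that the random data are bounded, and that $q$ has a continuous conditional density. At each fixed $x$, almost every scenario is then nondegenerate, and the expected objective is twice continuously differentiable. One might expect the solution of (1.1) to be nondegenerate for large $N$ as well. We show that this is false in general.

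Let $x^*$ be a local minimizer of the expected objective with positive definite Hessian $H$. We write $H=A+B_+-B_-$, where $A$ is the mean Hessian of the scenario costs, and the positive semidefinite matrices $B_+$ and $B_-$ collect the convex and concave kinks. The following results hold in a fixed ball around $x^*$, as $N\to\infty$ with $n$ and $m$ fixed.

1. Let $c$ be Gaussian of size $\sigma$, with $\ln N/N\ll\sigma\ll1$, and let $A\succ0$. The expected number of C-stationary points with $k_+$ positive and $k_-$ negative biactive multiplier pairs tends to the coefficient of $s^{k_+}t^{k_-}$ in $\det(A+sB_++tB_-)/\det H$ (Theorem 3.1).

2. Let $c$ be as above, or let $c=0$ and assume an absolute continuity condition on the scenario gradient. If $A\succ0$, the number of biactive pairs at the solution asymptotically dominates the law with generating function $\det(A+sB_+)/\det(A+B_+)$. In particular,
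$$
\limsup P(\text{the solution is nondegenerate})\le\frac{\det A}{\det(A+B_+)},
$$
and the probability converges to this bound if $B_-=0$. If $A$ is not positive definite, the probability tends to zero. It tends to one if and only if $B_+=0$ (Theorem 4.1).

3. Let $c=0$ and let the data be smoother. If the aggregation parameter satisfies $\ln N/N\ll\mu\ll N^{-1/2}$, then with probability tending to one the smoothed problem has exactly one stationary point. This point agrees with the solution up to a vanishing fraction of the sampling scale $N^{-1/2}$ (Theorem 5.1).

For instance, if $B_+\succeq\lambda A\succ0$, the nondegeneracy hypothesis of [5] holds at the solution with limiting probability at most $(1+\lambda)^{-n}$. When $B_+$ and $B_-$ are both nonzero, we bound the law of the number of biactive pairs but do not identify its limit.

Section 2 describes a single scenario and derives the splitting of $H$. Section 3 counts stationary points, and Section 4 treats the solution. Smoothing is considered in Section 5, and Section 6 gives an example.

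We write $t_\pm=\max\{\pm t,0\}$ and $\ell=\ln N/N$. The letter $C$ denotes constants independent of $N$, the sample and the point $x$, which ranges over a fixed ball. Gradients of mappings are transposed Jacobians.

## 2. Preliminaries

The following two assumptions hold throughout.

**Assumption 2.1.** *The variable $\theta$ takes values in a compact metric space. The functions $f$, $F$ and their derivatives in $(x,y)$ up to order two are continuous in $(x,y,\theta)$. The Jacobian $M=\partial F/\partial y$ satisfies $h^TMh\ge a_0\|h\|^2$ everywhere, for some $a_0>0$.*

**Assumption 2.2.** *Given $\theta$, the vector $q$ has a jointly measurable density $p(q|\theta)$ which is continuous in $q$, bounded by a constant, and zero outside a fixed ball.*

By strong monotonicity, each scenario has a unique lower-level solution $y=y(x,\xi)$. Both $y$ and $w=F(x,y,\theta)+q$ are bounded and Lipschitz in $x$, uniformly in $\xi$. We identify a feasible point with its component $x$, and put

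$$
\varphi(x,\xi)=f(x,y(x,\xi),\theta),\qquad \Phi(x)=E\varphi(x,\xi),
$$
$$
\Phi_N(x)=\frac1N\sum_{j=1}^N\varphi(x,\xi^j),\qquad J_N(x)=\Phi_N(x)+c^Tx.
$$

For given $(x,\xi)$, define

$$
\alpha=\{i:y_i>0\},\qquad \beta=\{i:y_i=w_i=0\},\qquad \gamma=\{i:w_i>0\},
$$

and let $\tau(x,\xi)$ be the minimum of $1$ and the numbers $y_i+w_i$, $i\notin\beta$. Indices in $\alpha$ or $\gamma$ stay there when $x$ moves by less than $\tau/C$.

**Definition 2.1.** *A scenario is nondegenerate at $x$ if $\beta=\emptyset$, and is a kink at $x$ if $|\beta|=1$. The number of biactive pairs of (1.1) at $x$ is $k(x)=\sum_j|\beta(x,\xi^j)|$. The point $x$ is nondegenerate if $k(x)=0$.*

**Definition 2.2.** ([14]) *A point $x$ is C-stationary if there are multipliers $\eta^j,\pi^j\in R^m$ with*
$$
Nc+\sum_j(\nabla_xf-\nabla_xF\,\eta^j)=0
$$
*which satisfy, in each scenario,*
$$
\nabla_yf-M^T\eta-\pi=0,\qquad \eta_\gamma=0,\qquad \pi_\alpha=0,\qquad \eta_i\pi_i\ge0\quad(i\in\beta).
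\tag{2.1}
$$

For $I\subseteq\{1,\dots,m\}$, let $y^I(x,\xi)$ be the unique solution of $F_I+q_I=0$ with $y_i=0$ for $i\notin I$. Let $w^I$ and $\varphi^I$ be the corresponding values of $F+q$ and $f$. These functions are $C^2$ in $x$, with uniformly bounded derivatives. Moreover,

$$
y^I,\quad \varphi^I\quad\text{and}\quad w_i^I-q_i\ \ (i\notin I)\quad\text{depend on $q$ only through }q_I.
\tag{2.2}
$$

For $i\notin I$ and $I'=I\cup\{i\}$, we have $(y^{I'}-y^I)^T(w^{I'}-w^I)=-y_i^{I'}w_i^I$. Strong monotonicity and uniqueness therefore show that

$$
y_i^{I'}\text{ and }w_i^I\text{ have opposite signs or both vanish.}
\tag{2.3}
$$

With $\alpha=\alpha(x,\xi)$, set $g(x,\xi)=\nabla_x\varphi^\alpha$ and $D(x,\xi)=\nabla_x^2\varphi^\alpha$.

Consider a kink with $\beta=\{i\}$. Determine $h\in R^m$ by $h_i=1$, $h_\gamma=0$, $(Mh)_\alpha=0$, and define

$$
b=\nabla_xw_i^\alpha,\qquad \kappa=\frac{h^T\nabla_yf}{h^TMh}.
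$$

Implicit differentiation gives $\partial_xy^{\alpha\cup\{i\}}=\partial_xy^\alpha-hb^T/(h^TMh)$, and hence

$$
\nabla_x\varphi^{\alpha\cup\{i\}}=g-\kappa b.
\tag{2.4}
$$

Within distance $\tau/C$ of $x$, the solution is $y^\alpha$ where $w_i^\alpha\ge0$, and $y^{\alpha\cup\{i\}}$ elsewhere. Consequently,

$$
\varphi(x+d,\xi)=\varphi(x,\xi)+g^Td+\kappa(b^Td)_-+r(x,d,\xi),
\tag{2.5}
$$

where $|r|\le C\|d\|^2$ for $\|d\|\le\tau/C$. Here we use that $b^Td=O(\|d\|^2)$ whenever $b^Td$ and $w_i^\alpha(x+d,\xi)$ differ in sign. Thus the kink is convex if $\kappa>0$ and concave if $\kappa<0$.

For a nondegenerate scenario, define $r$ by (2.5) without the $\kappa$ term. In both cases $|r|\le C\|d\|$, so without the restriction $\|d\|\le\tau/C$ we have

$$
|r(x,d,\xi)|\le C\|d\|^2/\tau(x,\xi).
\tag{2.6}
$$

**Proposition 2.1.** *A point $x$ is C-stationary if and only if*
$$
Nc+\sum_jg(x,\xi^j)-\sum_j\sum_{i\in\beta_j}u_i^j\nabla_xw_i^{\alpha_j}(x,\xi^j)=0
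\tag{2.7}
$$
*for some $u^j\in\mathscr U(x,\xi^j)$, where the sets $\mathscr U(x,\xi)=\{\eta_\beta:(2.1)\text{ holds}\}$ are uniformly bounded. For a kink, $\mathscr U$ is the interval with endpoints $0$ and $\kappa$, and in its interior both biactive multipliers have the sign of $\kappa$. Every local minimizer is C-stationary.*

*Proof.* Differentiate $\varphi^\alpha-\eta^Tw^\alpha$ in $x$. Since $\pi_\alpha=0$, $\eta_\gamma=0$ and $w^\alpha_\alpha\equiv0$, we get
$$
\nabla_xf-\nabla_xF\,\eta=g-\sum_{i\in\beta}\eta_i\nabla_xw_i^\alpha .
$$
This gives (2.7). From (2.1) we have $\eta^T\pi\ge0$, so $a_0\|\eta\|^2\le\eta^T\nabla_yf$, which bounds $\eta$. For a kink, each value $u=\eta_i$ determines $\eta$ and $\pi$ through the equations in (2.1). Multiplication by $h^T$ gives $\pi_i=(h^TMh)(\kappa-u)$, which identifies $\mathscr U$ and the signs.

A local minimizer satisfies the Fritz John form of C-stationarity, in which the objective has a nonnegative weight and not all multipliers vanish [14]. If the weight were zero, the preceding bound would give $\eta=\pi=0$. Hence it is positive. □

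We next introduce measures on degenerate scenarios. Fix $x$ and disjoint sets $\alpha,\beta$. On the scenarios having these index sets at $x$, the equation $w_\beta^\alpha=0$ expresses $q_\beta$ as a function of $(x,\theta,q_\alpha)$. Give this set of scenarios the measure $p(q|\theta)\,dq_{\beta^c}\,P(d\theta)$, and let $\nu_x^\beta$ be the sum of these measures over $\alpha$. Their total masses are uniformly bounded.

By (2.2), almost every scenario is nondegenerate at $x$, so $\nu_x^\emptyset$ is the law $P$ of $\xi$. We call $\nu_x=\sum_i\nu_x^{\{i\}}$ the kink measure, and define

$$
A(x)=E\,D(x,\xi),\qquad B_\pm(x)=\int\kappa_\pm\,bb^T\,d\nu_x.
\tag{2.8}
$$

**Lemma 2.1.** *If $J\cap\beta=\emptyset$, then $\nu_x^\beta\{y_i+w_i\le t\text{ for all }i\in J\}\le Ct^{|J|}$. In particular, $\nu_x^\beta\{\tau\le t\}\le Ct$.*

*Proof.* Let $I=\alpha\setminus J$. The vectors $y$ and $y^I$ both solve $F_I+q_I=0$, and their components outside $I$ differ by at most $t$. Strong monotonicity gives $\|y-y^I\|\le Ct$, so $\|w_J^I\|\le Ct$. By (2.2), for fixed $(\theta,q_I)$ this confines $q_J$ to a set of volume at most $Ct^{|J|}$. □

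Surface terms in derivatives of expectations are classical; see [17]. In our setting they take the following form.

**Proposition 2.2.** *The functions $A$ and $B_\pm$ are continuous, $\Phi$ is twice continuously differentiable, and*
$$
\nabla\Phi(x)=Eg(x,\xi),\qquad \nabla^2\Phi(x)=A(x)+B_+(x)-B_-(x).
$$

*Proof.* The first formula follows by dominated convergence. Fix $x$ and $I$. By (2.2) and (2.3), the numbers $y_l^I$ $(l\in I)$ and $w_l^I$ $(l\notin I)$ are nonzero for almost all data. For $i\notin I$, those with $l\ne i$ do not involve $q_i$. Hence the sign conditions defining the integrals (2.8) are locally constant in $x$ for almost every value of the integration variables. Continuity follows by dominated convergence.

Now consider $t^{-1}E[g(x+td,\xi)-g(x,\xi)]$ as $t\downarrow0$. The scenarios whose set $\alpha$ is the same at both points contribute $A(x)d+o(1)$. Those for which it changes in at least two indices have probability $O(t^2)$, by Lemma 2.1.

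It remains to consider a change from $I\cup\{i\}$ to $I$, or the reverse. Fix all data except $q_i$. By (2.3), the first change requires $w_i^I(x)<0\le w_i^I(x+td)$. This confines $q_i$ to an interval of length $t(b^Td)_++o(t)$ next to the value at which $w_i^I(x)=0$. For almost all remaining data and small $t$, the change occurs throughout this interval if that value gives a kink with $\alpha=I$, and nowhere otherwise. By (2.4), the increment of $g$ is $\kappa b+o(1)$.

The reverse change has interval length $t(b^Td)_-+o(t)$ and increment $-\kappa b+o(1)$. By dominated convergence, these changes together contribute $\int\kappa\,bb^Td\,d\nu_x$ in the limit. Thus $\nabla\Phi$ has the stated continuous partial derivatives. □

The next assumption holds in the rest of the paper.

**Assumption 2.3.** *The point $x^*$ satisfies $\nabla\Phi(x^*)=0$, and $\nabla^2\Phi\succ0$ on the closure $\bar U$ of an open ball $U$ centered at $x^*$.*

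We write $A$, $B_\pm$ and $H=A+B_+-B_-$ for the values at $x^*$.

## 3. Expected number of stationary points

In this section, $c$ is a *Gaussian cost term*. This means that it is independent of the sample and that, for a fixed matrix $\Sigma\succ0$,

$$
c\sim\mathcal N(0,\sigma^2\Sigma),\qquad \sigma\to0,\qquad \sigma/\ell\to\infty\quad(N\to\infty).
\tag{3.1}
$$

The choice $\sigma=N^{-1/2}$ corresponds to an independent Gaussian linear cost in each scenario. Values far below the sampling error are also allowed. Let $\rho$ be the density of $c$.

We reserve the first $n$ scenarios for possible kinks, and put

$$
G_N(x)=\frac1N\sum_{j>n}g(x,\xi^j),\qquad A_N(x)=\frac1N\sum_{j>n}D(x,\xi^j).
$$

**Lemma 3.1.** *There is an event $\mathscr E_N$, depending only on the sample and of probability $1-O(N^{-n-1})$, on which the following statements hold for large $N$. For all $x,x'\in\bar U$,*
$$
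\|G_N(x')-G_N(x)-\nabla\Phi(x')+\nabla\Phi(x)\|\le C\big(\sqrt{\ell\|x'-x\|}+\ell\big).
\tag{3.2}
$$
*There is $x_0\in U$ with $\|x_0-x^*\|\le C\sqrt\ell$ and $\|G_N(x_0)\|\le C\ell$. For a constant $a_1>0$,*
$$
\Phi_N(x)-\Phi_N(x_0)\ge a_1\|x-x_0\|^2-C\ell\|x-x_0\|,\qquad x\in\bar U.
\tag{3.3}
$$

*Proof.* By Lemma 2.1, the bounded vector $g(x',\xi)-g(x,\xi)$ has second moment at most $C\|x'-x\|$. Take a $1/N$-net of $\bar U$ with $O(N^n)$ points. Bernstein's inequality and a union bound give, with the required probability, both (3.2) on the net and $\|G_N(x^*)\|\le C\sqrt\ell$.

At each net point, the number of scenarios with $\tau\le C/N$ is binomial with bounded mean. With the required probability, all these numbers are $O(\ln N)$. Then $G_N$ varies by $O(\ell)$ within distance $1/N$ of each net point, and (3.2) follows everywhere.

Choose $x_0$ with $\|G_N(x_0)\|\le\inf_U\|G_N\|+\ell$. Since $\|G_N-\nabla\Phi\|\le C\sqrt\ell$ on $\bar U$, strong convexity gives $\|x_0-x^*\|\le C\sqrt\ell$. The point $x_1=x_0-H^{-1}G_N(x_0)$ lies in $U$, and (3.2) gives
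$$
\|G_N(x_0)\|-\ell\le\|G_N(x_1)\|\le\tfrac12\|G_N(x_0)\|+C\ell.
$$
Thus $\|G_N(x_0)\|\le C\ell$.

Finally, two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. So the derivative of $t\mapsto\Phi_N(x_0+td)$ is $G_N(x_0+td)^Td+O(\|d\|/N)$ for almost all $t$. By (3.2) and strong convexity, this is at least $2a_1t\|d\|^2-C\ell\|d\|$. Integration proves (3.3). □

For a fixed constant $C_1$, let $\rho^+(v)$ and $\rho^-(v)$ be the supremum and infimum of $\rho$ on the ball of radius $C_1/N$ about $v$. On the tuples $\omega=(x,\xi^{n+1},\dots,\xi^N)$ with $x\in U$, define the measure

$$
Q_N(d\omega)=\rho(G_N(x))\,dx\,P^{\otimes(N-n)}.
$$

**Lemma 3.2.** *For every $C_1$,*
$$
\int_UE\rho^\pm(G_N(x))\,dx\to\frac1{\det H}.
\tag{3.4}
$$
*In particular, the mass of $Q_N$ tends to $1/\det H$. For every $\varepsilon>0$,*
$$
Q_N\{\|x-x^*\|+\|A_N(x)-A\|>\varepsilon\}\to0.
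\tag{3.5}
$$

*Proof.* Since $\rho^+\le C\sigma^{-n}\le CN^n$, the complement of $\mathscr E_N$ contributes $o(1)$ to (3.4). Along any sequence of samples in $\mathscr E_N$, substitute $x=x_0+\sigma z$. Lemma 3.1 and $\ell/\sigma\to0$ give
$$
\sigma^{-1}G_N(x_0+\sigma z)\to Hz,\qquad \sigma^{-1}\|G_N(x_0+\sigma z)\|\ge\|z\|/C-1,
$$
the inequality holding whenever $x_0+\sigma z\in U$. By dominated convergence, $\int_U\rho^\pm(G_N)\,dx\to1/\det H$. The sequence was arbitrary, so the convergence is uniform on $\mathscr E_N$. This proves (3.4).

By Hoeffding's inequality, a fixed deviation of $A_N(x)$ from $A(x)$, or of $G_N(x)$ from $\nabla\Phi(x)$, has exponentially small probability, uniformly in $x$. Such deviations therefore have vanishing $Q_N$-measure. Also, $\nabla\Phi$ is bounded away from zero outside any neighborhood of $x^*$, and $\rho\to0$ uniformly outside any neighborhood of zero. The continuity of $A(\cdot)$ now gives (3.5). □

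For an $n\times n$ matrix $L$ and $\mathbf b=(b_1,\dots,b_k)\in R^{n\times k}$, put

$$
\Delta_L(\mathbf b)=\det\begin{pmatrix}L&-\mathbf b\\ \mathbf b^T&0\end{pmatrix},
$$

with $\Delta_L=\det L$ for $k=0$. Let $\hat\nu_x$ be the measure $\nu_x(d\xi)\,du$ on pairs $(\xi,u)$ with $u$ between $0$ and $\kappa$. Let $\mathscr C_N$ be the set of C-stationary points in $U$. The next result is a formula of Kac–Rice type; see [1] for smooth random fields.

**Proposition 3.1.** *Almost surely, every $x\in\mathscr C_N$ has $k(x)\le n$, and the vectors $\nabla_xw_i^{\alpha_j}$ in (2.7) are linearly independent, so that $u$ is unique. Let $\chi$ be a measurable function of $(x,u)$ and the sample, with values in $[0,1]$ and invariant under relabeling of scenarios. Then, uniformly in $\chi$, for $0\le k\le n$,*
$$
E\sum_{\substack{x\in\mathscr C_N\\k(x)=k}}\chi
=\frac1{k!}\iint|\Delta_A(\mathbf b)|\,\chi\;d\big(\hat\nu_x^{\otimes k}\otimes P^{\otimes(n-k)}\big)\,Q_N(d\omega)+o(1).
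\tag{3.6}
$$
*On the right, scenarios $1,\dots,k$ are kinks with vectors $b_1,\dots,b_k$, and scenarios $k+1,\dots,n$ have law $P$.*

*Proof.* Fix index sets $(\alpha_j,\beta_j)$ for all scenarios, and let $k=\sum_j|\beta_j|$. Fix all $\theta^j$ and all $q_i^j$ with $i\notin\beta_j$. By (2.2), equation (2.7) and the equations $w_{\beta_j}^{\alpha_j}=0$ express the remaining data as a $C^1$ function of $(x,u)\in U\times R^k$:
$$
c=-\frac1N\sum_j\Big(\nabla_x\varphi^{\alpha_j}-\sum_{i\in\beta_j}u_i^j\nabla_xw_i^{\alpha_j}\Big),\qquad
q_{\beta_j}^j=-F_{\beta_j}(x,y^{\alpha_j},\theta^j).
$$
The absolute Jacobian determinant of this map into $R^{n+k}$ is $N^{-k}|\Delta_L(\mathbf b)|$, where $\mathbf b$ has the columns $\nabla_xw_i^{\alpha_j}$ and
$$
L=\frac1N\sum_j\Big(\nabla_x^2\varphi^{\alpha_j}-\sum_{i\in\beta_j}u_i^j\nabla_x^2w_i^{\alpha_j}\Big).
$$
Its critical values have measure zero. Since $\Delta_L(\mathbf b)=0$ for dependent columns, the first assertion follows.

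Apply the area formula and then integrate over the data that were fixed. The expected sum of $\chi$ over stationary points with the chosen index sets is
$$
N^{-k}\int_U\iint\rho(c)\,|\Delta_L(\mathbf b)|\,\chi\;du\prod_j\nu_x^{\beta_j}(d\xi^j)\,dx.
\tag{3.7}
$$
Here $u^j$ ranges over $\mathscr U(x,\xi^j)$, and $\xi^j$ is restricted to have the set $\alpha_j$. Summing over the $\alpha_j$ removes this restriction.

Suppose that $k'\le k\le n$ scenarios are degenerate. By symmetry we may take them to be the first $k'$, and multiply by $\binom N{k'}$. The multipliers are bounded, so
$$
c=-G_N(x)+O(1/N),\qquad L=A_N(x)+O(1/N).
$$
As $\rho$ is even, $\rho(c)$ lies between $\rho^-(G_N(x))$ and $\rho^+(G_N(x))$ for a suitable $C_1$. By (3.4), the terms with $k'<k$ contribute $O(1/N)$.

For $k'=k$, every degenerate scenario is a kink, and $\binom NkN^{-k}\to1/k!$. By (3.4), replacing $\rho(c)$ with $\rho(G_N(x))$ changes the result by $o(1)$. By (3.5), so does replacing $L$ with $A$. These errors are uniform in $\chi$. □

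We record two facts for later use. First, if $A\succ0$, then $\Delta_A(\mathbf b)=\det A\,\det(\mathbf b^TA^{-1}\mathbf b)\ge0$. For a finite measure $\zeta$ carrying bounded vectors $b$, the Cauchy–Binet formula gives

$$
\det\Big(A+\int bb^Td\zeta\Big)=\sum_{k=0}^n\frac1{k!}\int\Delta_A(\mathbf b)\,d\zeta^{\otimes k}.
\tag{3.8}
$$

Second, let $x$ be a C-stationary point whose degenerate scenarios are $k\le n$ kinks, with data $(b_l,\kappa_l,u_l)$. By (2.5) and (2.7),

$$
N\big(J_N(x+d)-J_N(x)\big)=\sum_{l=1}^kv_l(d)+\sum_{j=1}^Nr(x,d,\xi^j),
\tag{3.9}
$$

where

$$
v_l(d)=u_l(b_l^Td)_++(\kappa_l-u_l)(b_l^Td)_-.
$$

Write $\bar A_N(x)=N^{-1}\sum_{j\le N}D(x,\xi^j)$. For all sufficiently small $d$, Taylor's theorem gives

$$
\Big|\sum_{j=1}^Nr(x,d,\xi^j)-\frac N2d^T\bar A_N(x)d\Big|\le C\|d\|^2.
\tag{3.10}
$$

If $\kappa_l\ge0$, then $v_l\ge0$. If some $\kappa_l<0$ and the $b_l$ are independent, choose $d$ with $b_l^Td=1$ and orthogonal to the other columns. Then $v_l(d)+v_l(-d)=\kappa_l<0$, so $x$ has a first-order descent direction.

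**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold and that $c$ satisfies (3.1).*

*(a) The expected number of nondegenerate stationary points in $U$ tends to $|\det A|/\det H$.*

*(b) Let $k_+(x)$ and $k_-(x)$ count the biactive pairs with two positive and two negative multipliers, respectively. If $A\succ0$, then for $s,t\in[0,1]$,*
$$
E\sum_{x\in\mathscr C_N}s^{k_+(x)}t^{k_-(x)}\to\frac{\det(A+sB_++tB_-)}{\det H}.
$$

*(c) If $A\succ0$ and $\mathscr M_N$ is the set of local minimizers in $U$, then for $s\in[0,1]$,*
$$
E\sum_{x\in\mathscr M_N}s^{k(x)}\to\frac{\det(A+sB_+)}{\det H}.
$$

*Proof.* Part (a) is (3.6) with $k=0$ and $\chi=1$.

For (b), take $\chi=s^{k_+}t^{k_-}$. By Proposition 2.1, integration in $u$ gives each kink the weight $s\kappa_++t\kappa_-$. Summing (3.6) over $k$ and using (3.8), we obtain
$$
\int\det\big(A+sB_+(x)+tB_-(x)\big)\,Q_N(d\omega)+o(1).
$$
Lemma 3.2 gives the limit.

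For (c), let $\chi$ be $s^k$ times the indicator of local minimality. By (3.5), we may assume $\bar A_N(x)\succeq A/2$ on the right of (3.6). Dependent columns and kinks with $\kappa=0$ contribute nothing there. For large $N$, (3.9) and (3.10) show that local minimality is then equivalent to $\kappa_l>0$ for all $l$. The limit is therefore that of (b) with $t=0$. □

All these polynomials have degree at most $n$, so their coefficients converge as well. The stationary points are close to each other: by (2.7) and (3.2), the diameter of $\mathscr C_N$ is $O(\ell)$ almost surely on $\mathscr E_N$.

## 4. Degeneracy of the solution

Let $x_N$ be a measurably chosen minimizer of $J_N$ over $\bar U$, and let $K_N=k(x_N)$. By (3.3), on $\mathscr E_N$,

$$
\|x_N-x_0\|\le C(\|c\|+\ell).
\tag{4.1}
$$

Thus, for $c=0$ or a Gaussian cost term, $x_N$ belongs to $\mathscr C_N$ with probability tending to one. In the Gaussian case it is almost surely unique. Indeed, each minimizer is a supergradient of the concave optimal value as a function of $c$, and this function is differentiable almost everywhere.

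Theorem 3.1 does not say which local minimizer is the best. To deal with this, we observe that a convex kink adds a nonnegative term to (3.9), and so helps a stationary point to be globally optimal. Two lemmas make this observation precise.

We say that $x\in\bar U$ has *growth $\varepsilon$* if
$$
J_N(x')\ge J_N(x)+\tfrac\varepsilon2\|x'-x\|^2\qquad\text{for all }x'\in\bar U.
$$
The following argument is related to Jensen's lemma on contact sets [4].

**Lemma 4.1.** *Under (3.1),*
$$
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}P(x_N\text{ does not have growth }\varepsilon)=0.
$$

*Proof.* Fix a sample in $\mathscr E_N$ and $0<\varepsilon<a_1$. Let $S$ be the closed set of costs $c$ for which some point has growth $\varepsilon$. For $c'\in R^n$, choose a minimizer $z(c')$ over $\bar U$ of
$$
\Phi_N(x)-\tfrac\varepsilon2\|x-x_0\|^2+c'^Tx,
$$
and put $T(c')=c'-\varepsilon(z(c')-x_0)$. Expanding the square shows that $z(c')$ has growth $\varepsilon$ for the cost $T(c')$. Thus $T$ takes values in $S$.

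Optimality gives $(z(c')-z(c''))^T(c'-c'')\le0$, so $\|T(c')-T(c'')\|\ge\|c'-c''\|$. By (3.3), $\|z(c')-x_0\|\le C(\|c'\|+\ell)$. Hence $T$ maps the ball of radius $R\sigma$ into the ball of radius $R'\sigma$, where
$$
R'=(1+C\varepsilon)R+C\varepsilon\ell/\sigma.
$$
The inverse of $T$ is 1-Lipschitz. So the part of $S$ in the larger ball has at least the volume of the smaller ball, and
$$
P(c\notin S)\le C(R'^n-R^n)+P(\|c\|>R\sigma).
$$
Let $N\to\infty$, then $\varepsilon\downarrow0$, and finally $R\to\infty$. □

We use the following theorem of Borcea, Brändén and Liggett [3, Theorem 4.19]. Suppose that the generating polynomial of a random subset of a finite set has no zero with all variables in the open upper half-plane. Then its conditional law given size $k+1$ stochastically dominates, with respect to inclusion, its conditional law given size $k$, whenever both are defined.

**Lemma 4.2.** *Let $A\succ0$, and let $\zeta$ be a finite measure on a space of marks, each carrying a uniformly bounded vector $b$. Let $W$ be a bounded measurable symmetric function of finite lists of marks which does not decrease when a mark is added. Put*
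$$
I_k(W)=\frac1{k!}\int\Delta_A(\mathbf b)\,W\,d\zeta^{\otimes k}.
$$
*Then $I_k(1)I_{k+1}(W)\ge I_{k+1}(1)I_k(W)$.*

*Proof.* We may assume that $\zeta$ is a probability measure. Draw $R$ independent marks, and give each $T\subseteq\{1,\dots,R\}$ the weight $\Delta_A(\mathbf b_T)$. The generating polynomial of these weights is $\det(A+\sum_lz_lb_lb_l^T)$.

Suppose that all $\operatorname{Im}z_l>0$ and that this matrix annihilates a complex vector $v$. Multiplying by $\bar v^T$ and taking imaginary parts gives $b_l^Tv=0$ for all $l$. Then $Av=0$, so $v=0$. The cited theorem therefore applies and yields
$$
\sum_{|T|=k}\Delta_A\ \sum_{|T|=k+1}\Delta_AW\ \ge\ \sum_{|T|=k+1}\Delta_A\ \sum_{|T|=k}\Delta_AW.
$$
This is also true when one of the two sizes has weight zero. Divide by $\binom Rk\binom R{k+1}$ and let $R\to\infty$. The law of large numbers for bounded U-statistics gives the assertion. □

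Let $e_k(x)$ be the coefficient of $s^k$ in $\det(A+sB_+(x))$, and let $e_k=e_k(x^*)$.

**Proposition 4.1.** *Suppose that (3.1) holds and $A\succ0$. If $P(K_N=k)\to p_k$ for $0\le k\le n$ along a subsequence, then*
$$
\sum_{k=0}^np_k=1,\qquad p_k\le\frac{e_k}{\det H},\qquad e_kp_{k+1}\ge e_{k+1}p_k\quad(k<n).
\tag{4.2}
$$

*Proof.* The first relation follows from Proposition 3.1. Fix $\varepsilon>0$, and let $\hat\nu_x^+$ be the restriction of $\hat\nu_x$ to $\kappa>0$. For $\omega=(x,\xi^{n+1},\dots,\xi^N)$ and a finite list of such marks, put $W_\omega=1$ if
$$
\sum_lv_l(d)+\sum_{j>n}r(x,d,\xi^j)\ge\frac{N\varepsilon}4\|d\|^2\qquad\text{whenever }x+d\in\bar U,
$$
and $W_\omega=0$ otherwise. Since $v_l\ge0$, adding a mark does not decrease $W_\omega$. Define
$$
m_k=\frac1{k!}\iint\Delta_A(\mathbf b)\,W_\omega\,d(\hat\nu_x^+)^{\otimes k}\,Q_N(d\omega).
$$
For each $\omega$, apply Lemma 4.2 with $\zeta=\hat\nu_x^+$. By (3.8), $I_k(1)=e_k(x)$. Integrating in $\omega$ and using Lemma 3.2, we obtain
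$$
m_k\le\frac{e_k}{\det H}+o(1),\qquad e_km_{k+1}\ge e_{k+1}m_k-o(1).
\tag{4.3}
$$

We now compare $m_k$ with $P(K_N=k)$. On the right of (3.6), Lemma 2.1 allows us to assume $\tau(x,\xi^j)\ge N^{-1/2}$ for all $j\le n$, at a cost of $o(1)$. By (2.6), the first $n$ remainders in (3.9) then total at most $C\sqrt N\|d\|^2$ in absolute value. For large $N$, this is at most $N\varepsilon\|d\|^2/4$.

Apart from configurations that contribute nothing to (3.6), growth $\varepsilon$ therefore implies that all $\kappa_l>0$ and $W_\omega=1$. These two conditions in turn imply that $x$ minimizes $J_N$ over $\bar U$. Apply (3.6) to the indicators of growth $\varepsilon$ and of minimality. Since the minimizer is almost surely unique, we get
$$
P(K_N=k,\ x_N\text{ has growth }\varepsilon)-o(1)\le m_k\le P(K_N=k)+o(1).
$$
Combine this with (4.3), let $N\to\infty$, and then let $\varepsilon\downarrow0$ using Lemma 4.1. □

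To treat the problem with no added cost, we need one more assumption.

**Assumption 4.1.** *The law of $g(x^*,\xi)$, or of some finite sum of independent copies of it, has a nonzero absolutely continuous component.*

The vector $g(x^*,\xi)$ is bounded and has mean zero. Under Assumption 4.1, its covariance $\Sigma$ is nonsingular. Prokhorov's theorem, in its multivariate form (see [2]), states that $L^{-1/2}$ times the sum of $L$ independent copies then converges to $\mathcal N(0,\Sigma)$ in total variation.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3 hold. Suppose also that either $c$ satisfies (3.1), or $c=0$ and Assumption 4.1 holds.*

*(a) Let $A\succ0$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A^{-1}B_+$. Let $K$ be a sum of independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$. Then*
$$
\liminf_{N\to\infty}P(K_N\ge k)\ge P(K\ge k)\qquad\text{for every }k.
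$$
*In particular, $\limsup P(K_N=0)\le\det A/\det(A+B_+)$. If $B_-=0$ or $B_+=0$, then $K_N$ converges to $K$ in law.*

*(b) If $A$ has $n_0$ nonpositive eigenvalues, then $P(K_N\ge n_0)\to1$.*

*(c) The solution $x_N$ is nondegenerate with probability tending to one if and only if $B_+=0$.*

*Proof.* We first treat a Gaussian cost term.

For (a), note that $P(K=k)=e_k/\det(A+B_+)$, and that $e_k>0$ exactly when $k\le\operatorname{rank}B_+$. By (4.2), every subsequential limit $(p_k)$ is supported on this range, and $p_k/e_k$ is nondecreasing there. A nondecreasing likelihood ratio implies stochastic domination. If $B_-=0$, the upper bounds $e_k/\det H$ sum to one, so they are equalities. If $B_+=0$, then $p_0=1$.

For (b), fix $\varepsilon>0$. By (3.5) and (3.6), with probability tending to one, all degenerate scenarios at $x_N$ are kinks and $\|\bar A_N(x_N)-A\|\le\varepsilon/2$. If $x_N$ also has growth $\varepsilon$, then (3.9) and (3.10) give
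$$
d^TAd\ge(\varepsilon/2-C/N)\|d\|^2
$$
for all $d$ orthogonal to $b_1,\dots,b_{K_N}$. For large $N$, this forces $K_N\ge n_0$. Lemma 4.1 completes the proof of (b).

For (c), if $B_+=0$, then $A=H+B_-\succ0$, and (a) applies with $K=0$. If $B_+\ne0$, then (a) or (b) gives $\limsup P(K_N=0)<1$.

We now turn to the problem with no added cost, and let a small part of the sample play the role of $c$. Write the sample size as $N+L$, where $L$ is the integer part of its fourth root. Let $x'$ be the chosen minimizer of $\Phi_{N+L}$ over $\bar U$. Put
$$
c=\frac1N\sum_{j=N+1}^{N+L}g(x^*,\xi^j),
$$
and let $x_N$ minimize $J_N=\Phi_N+c^Tx$ over $\bar U$. The vector $c$ is independent of the first $N$ scenarios. Its law is within $o(1)$ in total variation of a Gaussian law with $\sigma=\sqrt L/N$, which satisfies (3.1). Hence (a)–(c) hold for $x_N$. It remains to show that $x'$ and $x_N$ have the same biactive pairs with probability tending to one.

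Fix $\delta>0$, and let $V$ be the ball of radius $N^{-1/3}$ about $x^*$. Consider the following conditions.

(i) The point $x_N$ has growth $\delta$, and its degenerate scenarios are at most $n$ kinks.

(ii) At $x_N$, the matrix $\mathbf b$, if nonempty, has least singular value at least $\delta$. Each $u_l$ is at distance at least $\delta$ from $0$ and $\kappa_l$.

(iii) We have $\tau(x_N,\xi^j)>N^{-25/24}$ for all $j\le N$.

(iv) Both $x_N$ and $x'$ lie in $V$, and the last $L$ scenarios are nondegenerate throughout $V$.

We claim that the upper limit of the probability that one of them fails tends to zero with $\delta$. For (i)–(iii), we may use the Gaussian law of $c$.

The claim for (i) follows from Lemma 4.1 and Proposition 3.1. For (ii), the quantity $|\Delta_A(\mathbf b)|$ is at most $C$ times the least singular value of $\mathbf b$, and the excluded values of each $u_l$ have length at most $2\delta$. So (3.6) bounds the failure probability by $C\delta+o(1)$.

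For (iii), put $t=N^{-25/24}$. The scenarios $j\le n$ contribute $O(t)$ to (3.6), by Lemma 2.1. For $j>n$, replace $\xi^j$ in $G_N$ by an independent copy, and call the result $\widetilde G_N$. Then $\rho(G_N)\le\rho^+(\widetilde G_N)$ for a suitable $C_1$. Independence, Lemma 2.1 and (3.4) give $Q_N\{\tau(x,\xi^j)\le t\}\le Ct$. The sum over $j$ is $O(Nt)=o(1)$.

For (iv), use (4.1) for both problems, together with Lemma 2.1 and $LN^{-1/3}\to0$. This proves the claim.

Assume (i)–(iv). The function $Z=\frac{N+L}N\Phi_{N+L}-J_N$ is $C^1$ on $V$, with
$$
\|\nabla Z\|\le CLN^{-4/3}\le CN^{-13/12}.
$$
By (i) and the optimality of $x'$,
$$
\tfrac\delta2\|x'-x_N\|^2\le Z(x_N)-Z(x').
$$
Hence $\|x'-x_N\|\le C\delta^{-1}N^{-13/12}$. By (iii), for large $N$ no pair that is not biactive at $x_N$ changes its index set at $x'$.

Now subtract the stationarity equations (2.7) of the two problems. The nondegenerate scenarios, including the last $L$, account for a difference of $O(N\|x'-x_N\|)+O(LN^{-1/3})=o(1)$. By (2.4), the $l$-th kink scenario $\xi$ contributes $g(x_N,\xi)-u_l'b_l+o(1)$ at $x'$, where $u_l'\in\{0,\kappa_l\}$ unless it is still degenerate. Consequently,
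$$
\sum_l(u_l'-u_l)b_l=o(1).
$$
By (ii), $u_l'-u_l=o(1)$, and so $u_l'\notin\{0,\kappa_l\}$ for large $N$. Thus the two points have the same biactive pairs. Letting $\delta\downarrow0$ completes the proof. □

## 5. Smoothing by the aggregation function

In this section $c=0$. Following [5], replace each complementarity pair by the equation

$$
-\mu\ln\big[\exp(-y_i/\mu)+\exp(-w_i/\mu)\big]=0,\qquad 0<\mu\le1.
\tag{5.1}
$$

Theorem 4.1 shows that nondegeneracy cannot in general be relied on when $\mu$ is driven to zero for a fixed large sample. We now show that, on the scale of the sampling error, there is no need to drive it that far. The mechanism is the same as in kernel smoothing of quantile regression [6].

**Assumption 5.1.** *The smoothness in Assumption 2.1 holds up to order three, and $p(\cdot|\theta)$ is $C^2$ with uniformly bounded derivatives.*

**Theorem 5.1.** *Suppose that Assumptions 2.1–2.3 and 5.1 hold, that $c=0$, and that $\mu\to0$ and $\mu/\ell\to\infty$. The smoothed constraints determine the lower-level variables as smooth functions of $x$. The resulting objective $\Phi_{N,\mu}$ satisfies*
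$$
\sup_{x\in\bar U}\|\nabla^2\Phi_{N,\mu}(x)-\nabla^2\Phi(x)\|\to0\quad\text{in probability}.
\tag{5.2}
$$
*With probability tending to one, it has exactly one stationary point $x_{N,\mu}$ in $U$. If also $\mu\sqrt N\to0$, then $\sqrt N\,\|x_{N,\mu}-x_N\|\to0$ in probability.*

*Proof.* The solutions of (5.1) are $y_i=Y(t_i)$ and $w_i=Y(t_i)-t_i$, where $Y(t)=\mu\ln(1+e^{t/\mu})$. Thus the lower level becomes
$$
q=Y(t)-t-F(x,Y(t),\theta),\qquad t\in R^m.
\tag{5.3}
$$
Its Jacobian in $t$ is $-(I-\Lambda+M\Lambda)$, where $\Lambda=\operatorname{diag}Y'(t_i)$. Since all principal minors of $M$ are positive, this matrix is nonsingular for every diagonal $\Lambda$ with entries in $[0,1]$. Its inverse is bounded on bounded sets.

Since $y_i$ increases and $w_i$ decreases with $t_i$, comparison with $t=0$ and strong monotonicity show that bounded $q$ gives bounded $t$, uniformly in $\mu$. So (5.3) defines a proper local diffeomorphism of $R^m$, and hence a global one. Let $\varphi_\mu(x,\xi)$ be the resulting scenario cost. A change of variables gives
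$$
E\varphi_\mu(x,\xi)=E_\theta\int f(x,Y,\theta)\;p\big(Y-t-F(x,Y,\theta)\,|\,\theta\big)\,\det(I-\Lambda+M\Lambda)\,dt.
$$
The same formula gives $\Phi(x)$ when $Y(t)=t_+$.

The integration is over a fixed bounded set. On this set, $Y$ tends to $t_+$ uniformly with error $O(\mu)$. Also, $\Lambda$ tends to its limit almost everywhere, with $L^1$ error $O(\mu)$. Differentiating under the integral, we obtain, uniformly on $\bar U$,
$$
\nabla E\varphi_\mu=\nabla\Phi+O(\mu),\qquad \nabla^2E\varphi_\mu\to\nabla^2\Phi.
\tag{5.4}
$$

Implicit differentiation of (5.3) gives
$$
\|\nabla\varphi_\mu\|\le C,\qquad
\|\nabla^2\varphi_\mu\|\le C\Big(1+\sum_iY''(t_i)\Big)\le\frac C\mu,\qquad
\|\nabla^3\varphi_\mu\|\le\frac C{\mu^2}.
$$
The random vector $t$ has a bounded density on a bounded set, so $E\|\nabla^2\varphi_\mu\|^2\le C/\mu$. Apply Bernstein's inequality on a net of mesh $\mu^3$. With probability tending to one, $\nabla^2\Phi_{N,\mu}$ differs from its mean by at most $C(\sqrt{\ell/\mu}+\mu)$ throughout $\bar U$. Together with (5.4), this proves (5.2).

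Since $\nabla\Phi_{N,\mu}(x^*)\to0$ in probability, strong convexity gives the unique stationary point, and
$$
x_{N,\mu}-x^*=-(H+o_P(1))^{-1}\nabla\Phi_{N,\mu}(x^*).
$$

Almost every scenario is nondegenerate at $x^*$, so $\nabla\varphi_\mu(x^*,\xi)\to g(x^*,\xi)$ almost surely and boundedly. If $\mu\sqrt N\to0$, then (5.4) and Chebyshev's inequality give
$$
\nabla\Phi_{N,\mu}(x^*)=G_N(x^*)+o_P(N^{-1/2}),\qquad G_N(x^*)=O_P(N^{-1/2}).
$$
On the other hand, on $\mathscr E_N$ Lemma 3.1 gives $\nabla\Phi(x_0)=-G_N(x^*)+O(\ell^{3/4})$, and (4.1) gives $x_N=x_0+O(\ell)$. Therefore both $x_N$ and $x_{N,\mu}$ equal $x^*-H^{-1}G_N(x^*)+o_P(N^{-1/2})$. □

## 6. An example

Let $m=1$ and $\theta=(a,z)$, and consider the tracking problem

$$
\min\ \frac1{2N}\sum_{j=1}^N(y^j-z^j)^2+c^Tx\qquad
\text{s.t.}\quad 0\le y^j-(a^j)^Tx+q^j\perp y^j\ge0.
$$

Take $a$, $q$ and $z$ independent. Let $a$ be uniform on $[-\sqrt3,\sqrt3]^n$, let $z$ be bounded, and let $q$ have a smooth, even, compactly supported density with value $1$ at zero.

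The lower-level solution is $y=(a^Tx-q)_+$. At $x^*=0$, the scenario gradient is $a(|q|-z)\mathbf 1_{\{q<0\}}$. It has mean zero and an absolutely continuous component. At a kink, $b=-a$ and $\kappa=-z$. Hence

$$
A=\tfrac12I,\qquad B_+=(Ez_-)I,\qquad B_-=(Ez_+)I,\qquad H=(\tfrac12-Ez)I.
$$

If $Ez<1/2$, Assumptions 2.1–2.3, 4.1 and 5.1 hold on a sufficiently small ball $U$. Table 1 lists three cases. The three middle columns are limiting expected numbers under a Gaussian cost term. The last column holds both for that term and for $c=0$.

**Table 1: Limits as $N\to\infty$.**

| Target $z$ | Nondegenerate stationary points | Local minimizers | C-stationary points | Biactive pairs at the solution |
|---|---|---|---|---|
| $-1$ | $3^{-n}$ | $1$ | $1$ | Binomial$(n,2/3)$ |
| $\pm1$, equally likely | $1$ | $2^n$ | $3^n$ | stochastically at least Binomial$(n,1/2)$ |
| $1/4$ | $2^n$ | $2^n$ | $3^n$ | $0$ |

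In the first case, the expected objective is smooth and strongly convex near $x^*$, and every scenario is almost surely nondegenerate at $x^*$. Nevertheless, with ten upper-level variables, the probability that the sampled solution is lower-level nondegenerate tends to $3^{-10}<2\times10^{-5}$.
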